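# Instance-Optimal Blind Translation of Decision Processes with non-Markovian Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision process with non-Markovian rewards (NMRDP) is usually solved by translating it into a Markov decision process (MDP) whose states record part of the history. Thiébaux, Kabanza and Slaney gave a translation that needs no look-ahead and is *blind minimal*: it keeps two histories apart only if some future would reward them differently. That notion compares only translations which reproduce each reward at its original stage. For discounted problems we remove this restriction and determine the optimum. We give a blind translation that preserves the value of every policy. On every instance, it has at most one state more than any blind translation able to support optimal policies, even one with random or controller-chosen memory updates. Its size can be smaller than that of the truly minimal equivalent MDP by a doubly exponential factor, and smaller than anything reward shaping can achieve by an exponential factor. Its states are generated on demand, in time polynomial in the sum of the sizes of the reward formulae's automata. The construction and its optimality extend to translations with partial knowledge of the dynamics.

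## 1 INTRODUCTION

Many planning objectives depend on what has happened so far. A delivery may be paid for only if it was requested, or at a price agreed earlier. The standard treatment of such an NMRDP is to expand its states with enough history to obtain an MDP (Bacchus et al., 1996). The number of expanded states, or *e-states*, largely determines what state-based solution methods can do with the result.

Anytime methods such as RTDP (Barto et al., 1995) and LAO* (Hansen and Zilberstein, 2001) add a further constraint. They explore only part of the state space, so a translation serving them must work without examining the rest. The main theorem of (Thiébaux et al., 2002, Theorem 4) is that progression of \$FLTL reward formulae gives a blind minimal expansion, which that paper proposes as the best size available under this constraint. Later translations use richer logics and automata minimisation (Brafman et al., 2018), or a single transducer for all the formulae (De Giacomo et al., 2020). All of them reproduce the original sequence of rewards.

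A solution method needs less than that, since it uses the MDP only to evaluate policies. A payment that is already certain need not be remembered. Neither need a factor that multiplies all future payments. This paper asks how small a blind translation can be once it is free to forget such things, and answers the question to within one e-state.

Our translation identifies two histories when they rank all uncertain futures in the same way. It moves rewards in time, and it represents a fall in what is at stake by a probability of stopping. The result is an ordinary MDP. It is not equivalent to the NMRDP stage by stage, but every policy keeps its exact value (Theorem 1).

Our main result is that this translation is optimal on every instance (Theorem 2). The competing translations need not preserve rewards or values. They need only provide e-states from which optimal actions can be chosen. The saving over earlier notions of minimality can be doubly exponential (Theorem 3). Finally, the construction can be driven by a forward search at polynomial cost per transition, without forming the product of the formulae's automata (Theorem 4).

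Section 2 fixes the setting and the class of competing translations. Section 3 develops our equivalence on histories and an algorithm for it. Section 4 presents the translation, its optimality and its use within a solution method. Section 5 discusses earlier work and open questions. All proofs are in the appendix.

## 2 BACKGROUND

### 2.1 NMRDPs AND THEIR EXPANSIONS

Each state $s$ carries a *label* $\ell(s)$ from a finite set $\Sigma$, and infinitely many states are available for each label. In the usual setting a state is a finite set of propositions. Its label is its restriction to the set $\mathcal P$ of propositions that the reward formulae mention.

A *dynamics* $D=\langle S,s_0,A,\Pr\rangle$ has a finite set of states, an initial state, finite nonempty action sets $A(s)$, and transition probabilities $\Pr(s,a,s')$. A *history* is a finite state sequence starting at $s_0$. It is *feasible* if each step has positive probability under some action.

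Throughout, we fix a discount factor $0<\beta<1$ and a bounded reward function $R:\Sigma^+\to\mathbb R$. Functions and relations on label words are applied to histories through $\ell$. A *policy* $\pi$ maps feasible histories to distributions over applicable actions. Its value is
$$V_\pi=\mathsf E\sum_{i\ge0}\beta^iR(H_i),$$
where $H_i$ is the history at stage $i$.

In examples, $R$ is given by pairs $(f:r)$ of an \$FLTL formula and a number, as in (Thiébaux et al., 2002). The connectives include $\bigcirc$ (next), $\mathsf U$ (weak until) and $\Box$ (always), and the constant \$ marks a rewarded stage. Each pair contributes $r$ at the stages where $f$ forces \$ to be true.

An *expansion* of $D$ is a finite MDP in which each e-state lies over a state of $D$ and inherits its actions and probabilities. Each possible successor state must determine a unique successor e-state, so every feasible history determines an e-state. We distinguish two kinds of expansion.

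- An expansion is *equivalent* if the e-state of each feasible $h$ has reward $R(h)$ (Bacchus et al., 1996).
- It is *value-preserving* if its rewards, which may depend on actions and transitions, give every policy $\pi$ the value $V_\pi$, up to a constant independent of $\pi$.

Equivalent expansions are value-preserving, and remain so under potential-based shaping (Ng et al., 1999).

The *blind minimal* expansion merges histories $h,h'$ ending in the same state when $R(h\gamma)=R(h'\gamma)$ for every finite sequence $\gamma$, including the empty one. The *minimal* equivalent expansion tests only feasible $\gamma$.

### 2.2 KNOWLEDGE OF THE DYNAMICS

Our chief interest is in translations that know nothing about the dynamics. The same proofs cover partial knowledge of the following kind. Write $\mu_{s,a}$ for the distribution of the next label when $a$ is executed in $s$.

**Definition 1** *A* prior *$K$ assigns to each label $\sigma$ a nonempty convex set $K_\sigma$ of distributions on $\Sigma$. A dynamics* conforms *to $K$ if $\mu_{s,a}\in K_{\ell(s)}$ for all $s$ and all $a\in A(s)$.*

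The *blind prior* allows all distributions, so every dynamics conforms to it. The *full prior* of $D$ takes the states of $D$ as labels, and lets $K_s$ be the convex hull of the distributions $\Pr(s,a,\cdot)$. Intermediate priors can say that a proposition never becomes false again, or that a fault has a known probability.

### 2.3 SOUND SCHEMES

To make the lower bound as strong as possible, we ask very little of a competing translation. We retain only the e-states that it allows after each history.

**Definition 2** *A* scheme *$T$ assigns to each finite state sequence $h$ a nonempty countable set $T(h)$ of* tags. *Its e-states on $D$ are the pairs $\langle s,z\rangle$ such that $z\in T(h)$ for some feasible $h$ ending in $s$.*

*The scheme is* sound *for $K$ if, in every dynamics conforming to $K$, some controller of the following form attains the optimal value. After history $h$, ending in $s$, it picks a tag $z\in T(h)$, using the past and private randomness in any way. It then draws its action from a distribution that depends only on $\langle s,z\rangle$.*

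A scheme may depend on $R$, $\beta$ and $K$, but on nothing else about the dynamics. The controller may depend on everything. Formula progression, products of automata and reward transducers all give schemes that are sound for the blind prior, with one tag per history. Sets of tags also cover random memory updates, and updates chosen by the controller, as in good-for-MDPs automata (Hahn et al., 2020).

## 3 COMPARING HISTORIES

### 3.1 LOTTERIES AND PROSPECTS

Fix a prior $K$. Write $\sigma\to\tau$ if $\mu(\tau)>0$ for some $\mu\in K_\sigma$. A *continuation* of a word ending in $\sigma$ is a possibly empty word $\tau_1\cdots\tau_t$ with $\sigma\to\tau_1\to\cdots\to\tau_t$.

A *lottery* from $\sigma$ is the law of a random label sequence $X_1X_2\cdots$ that respects the prior. That is, putting $X_0=\sigma$, the distribution of $X_{i+1}$ given any prefix $X_0\cdots X_i$ of positive probability belongs to $K_{X_i}$. Let $\mathcal L_\sigma$ be the set of these lotteries.

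This set is convex, because each conditional distribution of a mixture is an average of conditional distributions of its components. For the same reason, any policy run from a state $s$ of a conforming dynamics produces a lottery from $\ell(s)$.

Given $\mu\in K_\sigma$ and lotteries $L_\tau\in\mathcal L_\tau$, let $[\mu;(L_\tau)]$ draw $\tau$ from $\mu$ and then follow $L_\tau$. This is a lottery from $\sigma$, and every lottery from $\sigma$ has this form.

The *prospect* of a word $w$ ending in $\sigma$ is the function on $\mathcal L_\sigma$ given by
$$u_w(L)=\mathsf E_L\sum_{i\ge0}\beta^iR(wX_1\cdots X_i).$$
Prospects are affine in $L$, are uniformly bounded, and satisfy
$$u_w([\mu;(L_\tau)])=R(w)+\beta\sum_\tau\mu(\tau)\,u_{w\tau}(L_\tau).\tag{1}$$

**Definition 3** *For $\alpha\ge0$, write $w'\approx_\alpha w$ if the two words end in the same label and $u_{w'}-\alpha u_w$ is constant. The words are* alike *if this holds for some $\alpha>0$, and $[w]$ denotes the class of $w$ under this equivalence relation. A word is* settled *if its prospect is constant, and* live *otherwise.*

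Classes can be updated one label at a time:

**Lemma 1** *Let $w$ end in $\sigma$ and let $\sigma\to\tau$. If $w'\approx_\alpha w$, then $w'\tau\approx_\alpha w\tau$, with the same $\alpha$. In particular, if $w$ is settled then so is $w\tau$.*

### 3.2 EXAMPLES

Take the blind prior. The formula $\neg p\,\mathsf U\,(p\wedge\$)$ pays for the first occurrence of $p$. All words containing $p$ are settled. The other words are alike whenever their last labels agree.

The formula $\Box(q\to\bigcirc^k\$)$ pays for $q$ after a delay of $k$ stages. The blind minimal expansion stores the last $k+1$ values of $q$. But every prospect is a constant plus $\beta^k\,\mathsf E\sum_{i\ge1}\beta^i\mathbf 1[q\in X_i]$, so there is only one class per label.

Next, suppose that $q$ pays $2^{-j}$, where $j$ counts the occurrences of $p$ so far. In general no finite equivalent expansion exists. Again there is one class per label, since $j$ only rescales the prospect.

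There is not always a saving. For $\Box(p\to\bigcirc^k(q\to\$))$, the last $k$ values of $p$ determine at which coming stages $q$ is desirable, and the class records all of them.

### 3.3 ORIGIN AND UNIT

Prospects in one class differ only in their origin and unit. To fix the origin, choose $\mu_\sigma\in K_\sigma$ for each label. Let $L^\circ_\sigma$ be the lottery generated from $\sigma$ by the Markov chain with these transition distributions. For $w$ ending in $\sigma$ and $\mu\in K_\sigma$, put
$$m(w)=u_w(L^\circ_\sigma),\qquad \operatorname{adv}(w,\mu)=R(w)+\beta\sum_\tau\mu(\tau)m(w\tau)-m(w).$$

**Definition 4** *A* scale *is a nonnegative function $\nu$ on words that vanishes exactly on the settled ones, and satisfies $\nu(w')=\alpha\nu(w)$ whenever $w'\approx_\alpha w$ with $\alpha>0$. For live $w$ ending in $\sigma$, $\mu\in K_\sigma$ and $\sigma\to\tau$, its* rewards *and* weights *are*
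$$r_\nu(w,\mu)=\frac{\operatorname{adv}(w,\mu)}{\nu(w)},\qquad \lambda_\nu(w,\tau)=\frac{\nu(w\tau)}{\nu(w)}.$$

We want a scale whose weights can serve as probabilities. Define the *stake* of $w$ by
$$n(w)=\sup_\gamma\,\big(\sup u_{w\gamma}-\inf u_{w\gamma}\big),$$
where $\gamma$ ranges over the continuations of $w$.

**Lemma 2** *For any scale $\nu$, the quantities $r_\nu(w,\mu)$ and $\lambda_\nu(w,\tau)$ depend on $w$ only through $[w]$. The stake is a scale, and it satisfies $|r_n|\le1$ and $0\le\lambda_n\le1$.*

### 3.4 SIGNATURES

For computation, suppose that $R$ is the sum of the outputs of several deterministic automata, each with a rational output attached to every state. Typically there is one automaton per reward formula, obtained by progression or as in (Brafman et al., 2018). Suppose also that $\beta$ is rational, and that $K_\sigma$ is the convex hull of a listed set $G_\sigma$ of rational distributions containing $\mu_\sigma$.

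Let $d$ be the *sum* of the automata's numbers of states. Their product can have exponentially many states. We avoid it by using the linearity of rewards.

Let $v_w\in\{0,1\}^d$ be the row vector marking the state of each automaton after $w$. Then $v_{w\tau}=v_wM_\tau$, where $M_\tau$ is a block diagonal 0–1 matrix with one 1 in each row. Also $R(w)=v_w\rho$, where $\rho$ is the column of outputs.

**Algorithm 1** Preprocessing

1. Solve the linear system $y_\sigma=\rho+\beta\sum_\tau\mu_\sigma(\tau)M_\tau y_\tau$ for the columns $y_\sigma\in\mathbb Q^d$, $\sigma\in\Sigma$.
2. Put $e_{\sigma,\mu}=\rho+\beta\sum_\tau\mu(\tau)M_\tau y_\tau-y_\sigma$. Let the columns of $Z_\sigma$ be a maximal independent subset of $\{e_{\sigma,\mu}\mid\mu\in G_\sigma\}$.
3. While there are $\sigma\to\tau$ and a column $e$ of $Z_\tau$ such that $M_\tau e$ is outside the column span of $Z_\sigma$, append $M_\tau e$ to $Z_\sigma$.

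The *signature* of a word $w$ ending in $\sigma$ is $\operatorname{sig}(w)=v_wZ_\sigma$, a row of at most $d$ numbers.

**Lemma 3** *For words with the same last label and $\alpha\ge0$, we have $w'\approx_\alpha w$ iff $\operatorname{sig}(w')=\alpha\operatorname{sig}(w)$. Consequently $\nu(w)=\|\operatorname{sig}(w)\|_\infty$ is a scale, and two live words with the same last label are alike iff they have the same normalised signature $\operatorname{sig}/\nu$.*

## 4 SOLVING NMRDPs

### 4.1 TRANSLATION INTO AN MDP

An e-state will consist of a state and a live class. It forgets the stake of the history, so the MDP must account for the stake in another way. We arrange that the probability of not yet having stopped is proportional to it.

Write $m_0$ and $n_0$ for the values of $m$ and $n$ at the initial history.

**Definition 5** *Let $D$ conform to $K$. Its translation $D'$ is the following MDP, with discount factor $\beta$.*

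1. *The e-states are* stop *and the pairs $\langle s,[h]\rangle$, where $h$ is a live feasible history ending in $s$.*
2. *The initial e-state is $\langle s_0,[s_0]\rangle$ if the initial history is live, and* stop *otherwise.*
3. *The actions at $\langle s,[h]\rangle$ are those in $A(s)$. The e-state* stop *is absorbing.*
4. *From $\langle s,[h]\rangle$, action $a$ leads to $\langle s',[hs']\rangle$ with probability $\Pr(s,a,s')\,\lambda_n(h,\ell(s'))$, for each successor $s'$ such that $hs'$ is live. The remaining probability goes to* stop.
5. *The reward for $a$ at $\langle s,[h]\rangle$ is $n_0\,r_n(h,\mu_{s,a})+(1-\beta)m_0$. The reward at* stop *is $(1-\beta)m_0$.*

Lemmas 1 and 2 show that this is well defined. The classes do not depend on $D$, and expanding an e-state over $s$ uses only the transitions out of $s$. When $R$ is given by automata, $D'$ is finite.

**Theorem 1** *The feasible histories of $D'$ that avoid* stop *correspond bijectively to the live feasible histories of $D$. If policies $\pi$ for $D$ and $\pi'$ for $D'$ agree on corresponding histories, then $V_\pi=V_{\pi'}$.*

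Thus an optimal stationary policy for $D'$ yields an optimal policy for the NMRDP. To execute it, we track the class of the history, and act arbitrarily once the history is settled. Random stopping is used only in planning.

### 4.2 INSTANCE OPTIMALITY

Suppose that several live histories end in $s$ and that no two are alike. A scheme cannot exclude the possibility that $s$ offers a choice on which these histories all disagree. It must therefore reserve an e-state for each, even when the actual dynamics offers no such choice. This is the content of our main theorem.

**Theorem 2** *Let $T$ be any scheme sound for $K$, and let $D$ be any dynamics conforming to $K$. Over every state of $D$, the translation $D'$ has at most as many e-states as $T$ has on $D$. In total, $D'$ has at most one e-state more than $T$, namely* stop.

A variant applies to translations that have inspected other states, but must commit to their e-states over $s$ before inspecting $s$. Here we require optimal actions after all feasible histories, as any equivalent expansion provides.

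**Proposition 1** *Take the blind prior, a dynamics $D$ and a state $s\in S$. Consider all dynamics with initial state $s_0$ that agree with $D$ on $S\setminus\{s\}$. Suppose that in each of them, actions can be assigned to the e-states of $T$ so that every feasible history has a tag whose action is optimal after that history. Then $D'$ has at most as many e-states over $s$ as $T$ has on $D$.*

The comparison with the earlier notions of minimality is as follows.

**Proposition 2** *Disregard* stop. *For every prior, $D'$ has no more e-states than the blind minimal expansion. For the full prior of $D$, it has no more e-states than any value-preserving expansion, including the minimal equivalent one.*

Even with the blind prior, $D'$ can be far smaller than expansions built with complete knowledge of the dynamics.

**Theorem 3** *For every $k\ge1$ there is a dynamics with $|S|=2^{k+1}$ for which the following hold under the blind prior.*

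1. *For a certain specification with $k$ formulae of constant length, $D'$ has at most $|S|+2$ e-states, while every value-preserving expansion has at least $2^k|S|$.*
2. *For a certain specification with three formulae of length $O(k)$, $D'$ has at most $|S|+1$ e-states, while every equivalent expansion has at least $2^{2^k-1}$.*

The first specification pays for work at a price announced once. It shows that moving rewards in time is not enough to reach the optimum. The second is an extreme case of moving rewards: a payment with a complicated trigger is taken back, with interest, one stage later.

### 4.3 EMBEDDED CONSTRUCTION

The stake is a supremum over all continuations, and we do not claim to compute it efficiently. A solution method does not need it, because it can work with the scale $\nu$ of Lemma 3.

We name each e-state by its state and normalised signature, and store the vector $v_h$ of the first history that reaches it. Its successors are found by forming $v_hM_{\ell(s')}$ and looking up the resulting names. For $x=\langle s,[h]\rangle$, the method uses the backup
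$$Q_U(x,a)=r_\nu(h,\mu_{s,a})+\beta\sum_{s'}\Pr(s,a,s')\,\lambda_\nu(h,\ell(s'))\,U(\langle s',[hs']\rangle),\tag{2}$$
where the sum is over the successors with $hs'$ live.

**Theorem 4** *Let the automata, $\beta$ and $K$ be given as in Section 3.4, and call their total bit length the input size.*

1. *Algorithm 1 takes time polynomial in the input size. The successors of an e-state over $s$, and their coefficients in (2), can then be computed in time polynomial in the input size and the length of the list of transitions out of $s$.*
2. *Equation (2) is the Bellman backup of $D'$ after an increasing affine change of variable at each e-state. At the initial e-state the change is $V=m_0+\nu(s_0)U$.*
3. *On any explored set of e-states, (2) can be rescaled into the backup of an ordinary MDP with discount factor $\beta$. This takes time polynomial in the input size and the size of the explored part.*
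4. *Suppose that the prior is blind, $\Sigma=2^{\mathcal P}$, and automaton $j$ reads only the propositions in $\mathcal P_j\subseteq\mathcal P$. Then these bounds hold with automaton $j$ tabulated over $2^{\mathcal P_j}$, and with neither $\Sigma$ nor $K$ listed.*

Heuristics transfer too. An upper bound $b$ on the optimal value after $h$ gives the upper bound $(b-m(h))/\nu(h)$ on the optimal $U$ at its e-state. It serves the whole class, since $(u_h-m(h))/\nu(h)$ is the same function for all members.

We may also expand every e-state, apply item 3, and solve by linear programming. By Theorem 2, this solves the NMRDP in time polynomial in the input size, the size of the reachable dynamics, and the least number of e-states that any sound scheme has on $D$.

## 5 RELATED AND FUTURE WORK

The problem, and the idea of a minimality notion suited to forward search, are from (Thiébaux et al., 2002), developed further in (Thiébaux et al., 2006). Equivalent expansions and their minimisation go back to (Bacchus et al., 1996). Building one automaton per formula and exploring their product on demand is the approach of (Brafman et al., 2018). The transducers of (De Giacomo et al., 2020) can be exponentially smaller than that product. The blind forms of all these translations, and products with reward machines (Toro Icarte et al., 2022), are sound schemes, so Theorem 2 applies to them.

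That utilities matter only up to positive affine maps is classical (von Neumann and Morgenstern, 1947). History-independent preferences are represented by rewards and variable multipliers in (Pitis, 2019) and (Shakerinava and Ravanbakhsh, 2022), and equation (2) has that form. For Markovian rewards, the transformations preserving the order of policies are characterised in (Skalse and Abate, 2023). Our function adv is potential-based shaping (Ng et al., 1999), and normalising before merging is the idea behind weight pushing (Mohri, 2000).

The closest quotient construction we know is (Haskell, 2026). For finite-horizon history-dependent preferences, it gives a canonical augmented state that is coarsest among the recursive factorisations of a fixed utility system. Our competitors need not represent utilities at all, and our comparison holds separately on each dynamics.

In game theory, (Bouyer et al., 2021) characterises when a given arena-independent memory suffices in stochastic arenas, and (Colcombet et al., 2014) determines the memory for safety games from the residuals of the objective. Our lower bound is in that tradition. The choice it constructs is based on the spherical scoring rule, for which see (Gneiting and Raftery, 2007). Algorithm 1 adapts the subspace method for equivalence of weighted automata (Schützenberger, 1961; Tzeng, 1992). The rescaling in Theorem 4 is a positive similarity transformation in the sense of (Veinott, 1969).

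The results have limits, each of which suggests further work. The lower bound uses dynamics with additional states and mixed actions. It therefore does not cover a translation promised the exact state space or the exact action sets. Theorem 4 assumes that the individual automata have been built, which can be expensive for one long formula. We preserve expected values, and not distributions of returns. Finally, the proofs need $\beta<1$, and we leave the undiscounted case open.

## APPENDIX: PROOFS

**Proof of Lemma 1.** Choose $\mu\in K_\sigma$ with $\mu(\tau)>0$. In the lottery $[\mu;(L_{\tau'})]$, fix every component except $L_\tau$. By (1), the value of $u_{w'}-\alpha u_w$ at this lottery is a constant plus
$$\beta\mu(\tau)\,(u_{w'\tau}-\alpha u_{w\tau})(L_\tau).$$
That value does not depend on $L_\tau$, so $u_{w'\tau}-\alpha u_{w\tau}$ is constant. For the last claim, take $w'=w$ and $\alpha=0$. ∎

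**Proof of Lemma 2.** By (1),
$$\operatorname{adv}(w,\mu)=u_w([\mu;(L^\circ_\tau)])-u_w(L^\circ_\sigma).\tag{3}$$
Let $w'\approx_\alpha w$ with $\alpha>0$. Replacing $w$ by $w'$ multiplies (3) and $\nu(w)$ by $\alpha$. By Lemma 1 it also multiplies $\nu(w\tau)$ by $\alpha$. So the two ratios are unchanged.

The stake is finite because $R$ is bounded. It is positive on live words, by the empty continuation. Applying Lemma 1 along each continuation shows that it vanishes on settled words and that $n(w')=\alpha n(w)$. If $\gamma$ is a continuation of $w\tau$, then $\tau\gamma$ is one of $w$, so $n(w\tau)\le n(w)$. Finally, (3) gives $|\operatorname{adv}(w,\mu)|\le n(w)$. ∎

**Proof of Lemma 3.** For a lottery $L$, put
$$y(L)=\mathsf E_L\sum_{i\ge0}\beta^iM_{X_1}\cdots M_{X_i}\rho ,$$
so that $u_w(L)=v_wy(L)$. No $M_\tau$ increases the maximum norm of a column. Hence the $y(L)$ are uniformly bounded, and the system in step 1 is the fixed point equation of a contraction. Its unique solution is $y_\sigma=y(L^\circ_\sigma)$. Conditioning on the first label gives
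$$y([\mu;(L_\tau)])-y_\sigma=e_{\sigma,\mu}+\beta\sum_\tau\mu(\tau)M_\tau\big(y(L_\tau)-y_\tau\big).\tag{4}$$

Let $W_\sigma$ be the span of $\{y(L)-y_\sigma\mid L\in\mathcal L_\sigma\}$. Let $W'_\sigma$ be the column span of $Z_\sigma$ when the algorithm ends, which it does because each $Z_\sigma$ has at most $d$ columns. We show that $W_\sigma=W'_\sigma$.

Taking every $L_\tau=L^\circ_\tau$ in (4) gives $e_{\sigma,\mu}\in W_\sigma$. Now let $\sigma\to\tau$, choose $\mu$ with $\mu(\tau)>0$, and vary $L_\tau$ alone. This gives $M_\tau W_\tau\subseteq W_\sigma$. So every column placed in $Z_\sigma$ lies in $W_\sigma$.

Conversely, $e_{\sigma,\mu}$ is affine in $\mu$, so it lies in $W'_\sigma$ for all $\mu\in K_\sigma$. Also $M_\tau W'_\tau\subseteq W'_\sigma$ whenever $\sigma\to\tau$. Let $\delta$ be the supremum, over $\sigma$ and $L\in\mathcal L_\sigma$, of the maximum-norm distance from $y(L)-y_\sigma$ to $W'_\sigma$. It is finite, and (4) gives $\delta\le\beta\delta$. Thus $\delta=0$ and $W_\sigma\subseteq W'_\sigma$.

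The function $u_{w'}-\alpha u_w$ is constant iff $v_{w'}-\alpha v_w$ annihilates $W_\sigma$, that is, iff $\operatorname{sig}(w')=\alpha\operatorname{sig}(w)$. The case $\alpha=0$ shows that the settled words are those with zero signature (an empty row counts as zero). The remaining claims follow. ∎

**Proof of Theorem 1.** By conformity, each feasible step from $s$ to $s'$ has $\ell(s)\to\ell(s')$. So by Lemma 1, all prefixes of a live feasible history are live. The weight of a step from a live history is positive exactly when the new history is live. This gives the bijection.

If the initial history is settled, every policy has value $m_0$ in both processes. Suppose it is live, and let $P(h)$ be the probability of $h$ under $\pi$. The weights along a live $h$ multiply to $n(h)/n_0$. The corresponding history therefore has probability $P(h)n(h)/n_0$ under $\pi'$.

The constant reward $(1-\beta)m_0$ contributes $m_0$ in total. Writing $s$ for the last state of $h$, we obtain
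$$V_{\pi'}=m_0+\sum_{i\ge0}\beta^i\sum_{h\text{ live, at stage }i}P(h)\sum_a\pi(a\mid h)\operatorname{adv}(h,\mu_{s,a}).$$
By (3), adv vanishes on settled histories, so they may be included in the sum. Then
$$V_{\pi'}=m_0+\sum_{i\ge0}\beta^i\,\mathsf E_\pi\big[R(H_i)+\beta m(H_{i+1})-m(H_i)\big].$$
Since $m$ is bounded, the terms in $m$ telescope to $-m_0$, leaving $V_\pi$. ∎

**Proof of Theorem 2.** Let $h_1,\dots,h_N$ be live feasible histories of $D$ ending in $s$, no two of them alike. Put $\sigma=\ell(s)$ and $u_i=u_{h_i}$. It suffices to find distinct tags $z_i\in T(h_i)$.

*Step 1: lotteries on which the histories disagree.* We find $L_1,\dots,L_N\in\mathcal L_\sigma$ such that
$$u_i(L_i)>u_i(L_j)\quad\text{whenever } i\ne j.\tag{5}$$
The set $C=\{(u_1(L),\dots,u_N(L))\mid L\in\mathcal L_\sigma\}$ is nonempty and convex. Let $o$ be a point of its relative interior, and let $E$ be the span of the differences of its points. Let $b_i$ be the orthogonal projection onto $E$ of the $i$-th coordinate vector. Thus $\langle b_i,e\rangle$ is the $i$-th coordinate of $e$ for every $e\in E$.

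Since $u_i$ is not constant, $b_i\neq0$. If $b_j=\alpha b_i$ with $\alpha>0$, then $u_j-\alpha u_i$ is constant, which forces $i=j$. So the unit vectors $\hat b_i=b_i/\|b_i\|_2$ are distinct.

For small $\eta>0$, each $o+\eta\hat b_j$ lies in $C$. Let $L_j$ be a lottery realising it. Then
$$u_i(L_j)=o_i+\eta\|b_i\|_2\,\langle\hat b_i,\hat b_j\rangle,$$
which is largest exactly at $j=i$.

*Step 2: finite realisation.* Replace $L_j$ by the lottery that follows $L_j$ for $t\ge1$ steps and then follows the baseline chain of Section 3.3. This changes each $u_i(L_j)$ by at most $2\beta^{t+1}\sup|R|/(1-\beta)$. For large $t$, (5) still holds.

Each new $L_j$ is generated by a finite Markov chain on fresh states, chosen outside $S$ and separately for each $j$. Use one state for each label word of length $1,\dots,t$ that has positive probability, labelled by its last letter. Use one further state per label for the baseline chain. Every fresh state has a single action, whose label distribution is allowed by $K$. Let $\theta_j$ be the distribution of the first state of this chain. Its label distribution is in $K_\sigma$.

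*Step 3: a second dynamics.* For $s'\in S$, let $\bar\theta_{s'}$ be the average of $\Pr(s',a,\cdot)$ over $a\in A(s')$. Define $D^*$ on $S$ together with the fresh states, starting at $s_0$. Each $s'\in S\setminus\{s\}$ has a single action, with distribution $\bar\theta_{s'}$. The state $s$ has actions $a_1,\dots,a_N$, where $a_j$ has distribution
$$\tfrac12\theta_j+\tfrac12\bar\theta_s.$$
By convexity, $D^*$ conforms to $K$. Every step feasible in $D$ has positive probability under every applicable action of $D^*$. So every controller for $D^*$ reaches each $h_i$ with positive probability.

Let $V^*(h)$ be the optimal value in $D^*$ from $h$ onwards, including $R(h)$. Let $Q^*(h,a)$ be $R(h)$ plus $\beta$ times the expected value of $V^*$ after executing $a$. The Bellman equation for the discounted MDP of histories gives $V^*(h)=\max_aQ^*(h,a)$ (Puterman, 1994). No choices remain once a fresh state is entered, so
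$$Q^*(h_i,a_j)=\tfrac12u_i(L_j)+\tfrac12\Big(R(h_i)+\beta\sum_{s'}\bar\theta_s(s')V^*(h_is')\Big).$$
The second term does not depend on $j$. By (5), $a_i$ is the only optimal action after $h_i$.

*Step 4: counting tags.* Consider any controller for $D^*$, with value $V$ and action $A_t$ at stage $t$. Telescoping gives
$$V^*(s_0)-V=\mathsf E\sum_{t\ge0}\beta^t\big(V^*(H_t)-Q^*(H_t,A_t)\big),$$
and every term is nonnegative. An optimal controller therefore plays $a_i$ with probability one after $h_i$.

Take the optimal controller supplied by soundness. Let $z_i\in T(h_i)$ be a tag that it picks with positive probability after $h_i$. Its action distribution at $\langle s,z_i\rangle$ must be concentrated on $a_i$, so the $z_i$ are distinct. The sets $T(h_i)$ do not depend on the dynamics, and each $h_i$ is feasible in $D$. Hence these are $N$ e-states of $T$ on $D$. ∎

**Proof of Proposition 1.** Repeat Steps 1–3, but leave the states of $S\setminus\{s\}$ as they are in $D$. Each $h_i$ remains feasible, and the formula for $Q^*(h_i,a_j)$ still holds. So $a_i$ is the only optimal action after $h_i$. By hypothesis, some $z_i\in T(h_i)$ has $a_i$ assigned to $\langle s,z_i\rangle$. These tags are distinct. ∎

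**Proof of Proposition 2.** Histories merged by the blind minimal expansion have equal prospects. This proves the first claim.

Now let a feasible history $h$, at stage $i$ and ending in $s$, reach the e-state $x$ of a value-preserving expansion. For a policy $\xi$ of $D$ started at $s$, let $J_h(\xi)$ be its value after $h$ in the NMRDP. Let $J_x(\xi)$ be its value from $x$ in the expansion.

Consider the policy that acts uniformly at random, except that it switches to $\xi$ if $h$ occurs. It reaches $h$ with some probability $P>0$. Replacing $\xi'$ by $\xi$ changes its value by $\beta^iP(J_h(\xi)-J_h(\xi'))$ in the NMRDP, and by $\beta^iP(J_x(\xi)-J_x(\xi'))$ in the expansion. These changes are equal. So if $h'$ also reaches $x$, then
$$J_h(\xi)-J_h(\xi')=J_{h'}(\xi)-J_{h'}(\xi')\quad\text{for all }\xi,\xi'.\tag{6}$$

Under the full prior, every lottery from $s$ is produced by some $\xi$, which mixes the actions after each prefix to obtain the required distribution. Thus (6) gives $h'\approx_1h$. Live histories with different e-states in $D'$ therefore have different e-states in the expansion. ∎

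**Proof of Theorem 3.** The states are the valuations of $p_1,\dots,p_k,q$, and all propositions are false in $s_0$. There are two actions, making $q$ true and false respectively in the next state. Both redraw the $p_j$ uniformly.

*Item 1.* Use the pairs
$$\big(\bigcirc p_j\to\bigcirc\bigcirc\Box(q\to\$)\;:\;2^{j-1}\big),\qquad j=1,\dots,k.$$
Let $c\in\{0,\dots,2^k-1\}$ be the number whose binary digits are the $p_j$ at stage 1. From stage 2 onwards, each occurrence of $q$ pays $c$. So at every stage from 1 onwards,
$$u_h(L)=R(h)+c\,\mathsf E_L\sum_{i\ge1}\beta^i\mathbf 1[q\in X_i].$$
Such a history is settled if $c=0$. All those with $c>0$ that end in a given state are alike. Adding the initial e-state and *stop* gives at most $|S|+2$ e-states.

For each $c$ and $s$ there is a feasible history at stage 2 with price $c$ and last state $s$. After it, always making $q$ true is worth $c\beta/(1-\beta)$ more than never doing so. By (6), these $2^k|S|$ histories have distinct e-states in any value-preserving expansion.

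*Item 2.* Put $\mathsf N\psi=\bigcirc(\neg q\,\mathsf U\,(q\wedge\psi))$. This says that $\psi$ holds at the next later occurrence of $q$, if there is one. Let
$$F(\psi)=\Box\Big(\mathsf N\psi\ \vee\ \bigvee_{j=1}^k\big((p_j\wedge\mathsf N\neg p_j)\vee(\neg p_j\wedge\mathsf Np_j)\big)\Big).$$
Call stage $t$ a *repeat* if $q$ holds there and some earlier stage $i$ has the same values of all the $p_j$, with no $q$ strictly between $i$ and $t$.

At a stage with no later $q$, the body of $F(\psi)$ is true. At any other stage, the disjunction over $j$ is true exactly when the current $p$-values differ from those at the next $q$. Hence $F(\psi)$ holds iff $\psi$ holds at every repeat. So $F(\$)$ rewards exactly the repeats, and $F(\bigcirc\$)$ rewards exactly the stages that follow them.

Use the specification
$$\{\,F(\$):\beta,\quad F(\bigcirc\$):-1,\quad \Box(q\to\$):1\,\}.$$
Let $I_t$ indicate a repeat at stage $t$, with $I_{-1}=0$, and let $q_t$ indicate $q$. The reward at stage $t$ is $\beta I_t-I_{t-1}+q_t$. The discounted sum from stage $t$ onwards telescopes to
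$$-I_{t-1}+\sum_{i\ge0}\beta^iq_{t+i}.$$
All histories ending in the same state are therefore alike, and $D'$ has at most $|S|+1$ e-states.

For each set $Y$ of $p$-valuations containing the all-false one, take a feasible history without $q$ that visits exactly $Y$ and ends in $s_0$. Given two different such sets, choose a valuation belonging to just one. Extend both histories by that valuation with $q$ true. One receives $1+\beta$ and the other receives $1$. So these $2^{2^k-1}$ histories have distinct e-states in every equivalent expansion. ∎

**Proof of Theorem 4.** *Item 1.* Step 1 solves a nonsingular rational system with $d|\Sigma|$ unknowns. Thus the $y_\sigma$ and the $e_{\sigma,\mu}$ have polynomial bit length and are found in polynomial time.

At most $d|\Sigma|$ columns are ever inserted. Each needs to be tested once for each $\sigma$, by Gaussian elimination. Multiplying a column by $M_\tau$ only copies its entries, so the numbers do not grow.

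Every stored $v_h$ is a 0–1 vector of length $d$, however long $h$ is. Signatures, scales and $\operatorname{adv}(h,\mu)=v_he_{\sigma,\mu}$ are therefore computable within the stated bound. Lemma 3 shows that the names identify the e-states correctly.

*Item 2.* For $x=\langle s,[h]\rangle$, put $g(x)=n(h)/\nu(h)$. This is positive, and it depends only on the class because both functions are scales. For a transition from $x$ to $x'$,
$$r_n=\frac{r_\nu}{g(x)},\qquad\lambda_n=\lambda_\nu\,\frac{g(x')}{g(x)}.\tag{7}$$
Set $V(x)=m_0+n_0U(x)/g(x)$ and $V(\textit{stop})=m_0$. By Definition 5 and (7), the backup of $V$ in $D'$ at $(x,a)$ equals $m_0+n_0Q_U(x,a)/g(x)$. At the initial e-state, $n_0/g(x)=\nu(s_0)$.

*Item 3.* By (7), the product of the weights $\lambda_\nu$ around any cycle equals the product of the $\lambda_n$, so it is at most 1. Let $\hat g(x)$ be the largest product of weights $\lambda_\nu$ along a path of explored transitions from $x$, counting the empty path as 1.

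The maximum is attained on a simple path. The multiplicative Bellman–Ford algorithm finds it in polynomial time, using numbers of polynomial length. Every explored transition satisfies $\lambda_\nu\hat g(x')\le\hat g(x)$.

Now use (7) with $\hat g$ in place of $g$ to define new rewards and weights. The weights lie in $[0,1]$. Multiply the transition probabilities by them, and send the remaining probability to an absorbing e-state with reward zero. The backup of this MDP is (2), written in the variable $U/\hat g$.

*Item 4.* Let every $\mu_\sigma$ be concentrated on the empty label. Then neither $y_\sigma=y$ nor $W_\sigma=W$ depends on $\sigma$. By the proof of Lemma 3, $W$ is the least subspace that contains all the vectors $(M_\tau-M_\emptyset)y$ and is closed under all the $M_\tau$.

Put $\Sigma_0=\bigcup_j2^{\mathcal P_j}$. We show that it suffices to use $\tau\in\Sigma_0$. For $J\subseteq\mathcal P$, let
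$$C_J=\sum_{I\subseteq J}(-1)^{|J\setminus I|}M_I.$$
Möbius inversion gives $M_\tau-M_\emptyset=\sum_{\emptyset\ne J\subseteq\tau}C_J$.

If $J$ contains a proposition outside $\mathcal P_j$, the terms of the $j$-th block of $C_J$ cancel in pairs. So $C_J=0$ unless $J\in\Sigma_0$. For nonempty $J$ the coefficients in $C_J$ sum to zero, so $C_J$ is a linear combination of the matrices $M_I-M_\emptyset$ with $I\subseteq J$.

Every $M_\tau-M_\emptyset$ thus lies in the span of $\{M_I-M_\emptyset\mid I\in\Sigma_0\}$. Algorithm 1 can therefore be run with one vector $y$, one matrix $Z$, and the labels in $\Sigma_0$. Any other $M_{\ell(s')}$ is read from the automata's tables when it is needed. ∎
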